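# Sample size thresholds for the unsupervised Fukunaga-Koontz transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fukunaga-Koontz transform (FKT) can be obtained without labels from the distribution of the whitened data. We ask how many unlabeled samples it takes to recover the class partition, and with it the transform that a supervised user would compute. We consider two balanced zero-mean Gaussian classes in dimension $p$, in the worst case over an unknown linear mixing. The whitened class variances are bounded away from zero. Along each FKT direction they are either equal or separated by a constant, and each class dominates in a constant fraction of the directions. The transition from guessing to almost perfect labeling then occurs at $\nu+\Theta(p^{3/4})$ samples, where $\nu$ is the largest dimension of a subspace on which the class variances agree. A polynomial-time algorithm attains this threshold, and makes no errors with high probability if the second term is enlarged by a factor $(\log p)^{1/4}$. For methods that see only the whitened data, the transition moves to $p+\Theta(\sqrt p)$ when the whitened covariances have equal traces. Since $\nu/p$ can be small, whitening can multiply the required sample size by an arbitrarily large constant.

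*Keywords:* Fukunaga-Koontz, common spatial patterns, whitening, clustering, small sample size

## 1. Introduction

The Fukunaga-Koontz transform (FKT) [1], known in EEG analysis as common spatial patterns [2], separates two classes with a common mean by comparing their variances along suitable directions. Its usual computation needs labels. Camargo et al. [3] showed that, for Gaussian classes, the labels can be dispensed with: after whitening, the FKT directions are stationary points of an L1-norm criterion.

That result concerns distributions. The multivariate simulations in [3] use $100p$ samples in dimension $p$, and whitening is regarded there as costing no generality. Yet the FKT is often applied with fewer samples than dimensions [4]. How many unlabeled samples does it take to reproduce the supervised transform, and does whitening change the answer?

The clustering literature does not settle this. The affine-invariant methods of [5,6] rely on a difference in means, and [6] lists unequal covariances as a direction for further work. Centered mixtures can be clustered from polynomially many samples [7]. Kernel methods handle classes that differ in covariance, with a number of samples proportional to $p$ when the covariances have bounded norm [8], or of order $p\log p$ when they are separated by a constant angle [9]. Both hypotheses depend on the coordinates, whereas the FKT eigenvalues do not.

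Our contribution is to locate both thresholds, including the order of their second terms, under the assumptions stated in the abstract. For arbitrary methods the threshold is $\nu+\Theta(p^{3/4})$. Its leading term depends only on the inertia of the difference between the two covariances. For whitening-based methods it is $p+\Theta(\sqrt p)$ in the equal-trace case. To our knowledge, neither threshold has been identified before.

Several ingredients have precedents. Affine-invariant statistics are known to degenerate in very small samples [10]. Giving up invariance is known to help in covariance estimation [11], as does reducing the dimension before a two-sample test [12]. The matrix that we cluster is the entrywise square of the shape interaction matrix of [13]. We round it by the semidefinite method of [14], and refine the result by an iteration with deleted diagonal, as in [15].

Section 2 sets out the model, and Section 3 relates it to the FKT. Section 4 states the main results, Section 5 gives the algorithm, and Section 6 works through two examples. Section 7 concludes. The main proofs are in the Appendices.

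## 2. Preliminaries: Notation and basic hypotheses

We write $(\cdot)^\dagger$ for the transpose, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms.

There are $n=2h$ samples. The label vector $y\in\{\pm1\}^n$ is uniformly distributed among those with $h$ entries of each sign, and $Y=\operatorname{diag}(y)$. Given $y$, the rows of the $n\times p$ data matrix $X$ are independent, with

$$x_i=Bz_i,\qquad z_i\sim\mathcal N(0,I+y_iA),\qquad A=\operatorname{diag}(a_1,\dots,a_p).\tag{1}$$

The mixing matrix $B$ is invertible and unknown. Every pair of positive definite covariances can be written as $B(I\pm A)B^\dagger$. We assume throughout that

$$|a_j|\le1-\delta\tag{2}$$

for a fixed $\delta>0$. The letter $C$ denotes constants that depend only on $\delta$.

Labels can be recovered only up to a global sign, so the error of an estimate $\hat y\in\{\pm1\}^n$ is

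$$\operatorname{err}(\hat y)=\frac12-\frac{|\hat y^\dagger y|}{2n}.$$

The minimax error is $R=\inf_{\hat y}\sup_B\mathrm E\operatorname{err}(\hat y)$. The infimum is over all methods, which may be randomized and may know $A$.

A method is *whitening-based* if the law of its output depends on $X$ only through its column space. Equivalently, it sees only the whitened samples, up to a rotation. The L1-norm algorithm of [3], with sample whitening and a uniformly random starting matrix, is of this kind. We write $R_w$ for the minimax error among such methods.

## 3. The Fukunaga-Koontz transform

In the coordinates $z$, the pooled covariance is the identity and the FKT directions are the coordinate axes. The class variances along them are $1\pm a_j$. Let $p_+$, $p_-$ and $p_0$ count the positive, negative and zero $a_j$, and put

$$\nu=p_0+\min(p_+,p_-)=p-\max(p_+,p_-).\tag{3}$$

**Lemma 1.** *The largest subspace on which $w^\dagger Aw=0$ has dimension $\nu$. If every nonzero $a_j$ satisfies $|a_j|\ge\delta$, then the compression of $A$ to any $q$-dimensional subspace has at least $q-\nu$ eigenvalues of modulus at least $\delta$.*

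*Proof.* The eigenvectors of the majority sign span a space of dimension $p-\nu$. It meets any $q$-dimensional subspace in dimension at least $q-\nu$. This gives the upper bound on the dimension and, by the min-max principle, the second claim. Conversely, form $\min(p_+,p_-)$ disjoint pairs of eigenvalues $a>0>-b$, with eigenvectors $e,e'$. The vectors $\sqrt b\,e+\sqrt a\,e'$ and the kernel of $A$ span the required subspace. ∎

By [3, Appendix B], the directions with $w^\dagger Aw=0$ are those where the L1 criterion attains its upper bound. Thus $\nu$ is the dimension of the largest subspace made up of the worst directions for that criterion.

For $n<2p$, computing the supervised FKT of the sample is equivalent to finding the partition. One implication is clear. For the other, consider the sample FKT filters with zero variance in one class. Since $h<p$, the samples annihilated by all these filters are almost surely exactly the samples of that class. We therefore state our results in terms of labels.

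## 4. Main contribution: Two sample size thresholds

**Theorem 1 (arbitrary methods).** *Assume that every nonzero $a_j$ satisfies $|a_j|\ge\delta$, and let $n=\nu+\kappa\le p$.*

*(a) If $\kappa\le0$, then $R\ge\frac12-n^{-1/2}$.*

*(b) If $1\le\kappa\le\frac\delta2\min(p_+,p_-)$, then*

$$R\ge\frac12-C\left(\frac{\kappa^2}{n^{3/2}}+\frac1{\sqrt n}\right).$$

*(c) If $\kappa\ge1$, a polynomial-time method that knows neither $A$ nor $B$ has expected error at most $Cn^{3/4}/\kappa$ for every $B$. If $\kappa\ge Cn^{3/4}(\log n)^{1/4}$, such a method recovers the partition exactly with probability at least $1-C/\sqrt{\log n}$.*

In particular, suppose also that $\min(p_+,p_-)\ge\delta p$, and let $n,p\to\infty$. Then $R\to\frac12$ if $n\le\nu+o(p^{3/4})$, while $R\to0$ if $(n-\nu)/p^{3/4}\to\infty$.

**Theorem 2 (whitening-based methods).** *Let $n=p+k\le6p/5$.*

*(a) If $k\le0$, then $R_w\ge\frac12-n^{-1/2}$. If $k\ge1$ and $\operatorname{tr}A=0$, then*

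$$R_w\ge\frac12-C\left(\frac k{\sqrt p}+p^{-1/6}\right).$$

*(b) If $k\ge1$ and $\operatorname{tr}A^2\ge\delta p$, a polynomial-time whitening-based method has expected error at most $C\sqrt p/k$. If also $k\ge C\sqrt{p\log p}$, such a method recovers the partition exactly with probability at least $1-C/\sqrt{\log p}$.*

*(c) If $|\operatorname{tr}A|\ge\delta p$ and $k\ge C\log p$, splitting the whitened samples at their median norm recovers the partition with probability tending to one as $p\to\infty$.*

Part (c) shows that a trace condition is needed in part (a).

The lower bounds in Theorem 1 use badly conditioned mixing matrices, and make no claim about well-conditioned ones. For exact recovery, our upper and lower bounds on the second term differ by a factor $(\log p)^{1/4}$ in Theorem 1 and $(\log p)^{1/2}$ in Theorem 2(a,b).

## 5. Algorithm

### 5.1. Preprocessing

Keep the first $q\le p$ channels, where $q<n$, and call the resulting matrix $X_q$. Whiten these channels only. Up to scale, the Gram matrix of the whitened samples is

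$$H=X_q(X_q^\dagger X_q)^{-1}X_q^\dagger.$$

Put $k=n-q$. We use $k=\lceil n^{3/4}\rceil$ for the first claim of Theorem 1(c), and $k=\lceil n^{3/4}(\log n)^{1/4}\rceil$ for the second. For Theorem 2(b) we use $q=p$.

### 5.2. Algorithm for label recovery

Let $P=I-\mathbf 1\mathbf 1^\dagger/n$.

1. Form the matrix $K_0$ with off-diagonal entries $H_{il}^2$ and zero diagonal. Set $W=PK_0P$.
2. Maximize $\operatorname{tr}(WZ)$ over $Z\succeq0$ with unit diagonal. Let $\hat y^{(0)}$ be the sign vector of a leading eigenvector of the solution.
3. Starting from $\hat y^{(0)}$, repeat $\hat y\leftarrow\operatorname{sgn}(W\hat y)$ for $\lceil\log_2n\rceil$ rounds.

The supervised FKT can then be applied to all $p$ channels with the estimated labels.

The retained channels correspond to a $q$-dimensional subspace in the coordinates $z$. Let $T$ be the squared Frobenius norm of the compression of $A$ to it.

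**Proposition 1.** *Let $1\le k\le n/6$ and $\gamma=kT/n^{3/2}$. Then $\mathrm E\operatorname{err}(\hat y^{(0)})\le C/\gamma$. If $\gamma\ge C\sqrt{\log n}$, then $\hat y=\pm y$ with probability at least $1-C/\gamma$.*

#### 5.2.1. Interpretation of the method

After whitening, samples of the same class tend to have larger squared inner products than samples of different classes. The strength of this effect is the product of two resources: the surplus $k$ of samples over channels, and the contrast $T$ left in those channels.

Discarding a channel raises $k$ and may lower $T$. By Lemma 1, $T\ge\delta^2(q-\nu)$ under the hypothesis of Theorem 1. Dividing $\kappa=n-\nu$ between the two resources gives $kT$ of order $\kappa^2$. Comparing this with $n^{3/2}$ explains the exponent $3/4$.

## 6. Examples

The following examples are consequences of the theorems; no simulations are reported.

First take $p/2$ independent copies of the bivariate example of [3], whose classes have correlations $\pm0.68$. Half of the $a_j$ equal $0.68$ and half equal $-0.68$. The threshold is $p/2+\Theta(p^{3/4})$ for arbitrary methods, and $p+\Theta(\sqrt p)$ after whitening.

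Next let nine tenths of the $a_j$ equal $0.1$ and the rest equal $-0.9$. Again $\operatorname{tr}A=0$, but now $\nu=p/10$. Whitening all channels multiplies the required sample size by ten. Replacing $0.1$ and $0.9$ by $\varepsilon$ and $1-\varepsilon$ gives the factor $1/\varepsilon$.

## 7. Conclusions

For balanced Gaussian classes satisfying our spectral assumptions, the number of unlabeled samples needed to reproduce the supervised FKT is determined to first order by the inertia of the covariance difference. Whitening loses nothing at the level of distributions, but in a finite sample it raises this number from $\nu$ to $p$. The constants in the second terms, the logarithmic factors for exact recovery, and the extension to unbalanced or non-Gaussian classes remain open.

## Appendix A. The labels on the null space of the data

We use the following standard facts, valid for $x\ge1$.

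**(F1)** If $f$ is $L$-Lipschitz in Frobenius norm on $SO(h)$ or $SO(h)^2$, then $|f-\mathrm Ef|\le CL\sqrt{x/h}$ with Haar probability at least $1-2e^{-x}$ [16].

**(F2)** If $\theta$ is uniform on the unit sphere of $\mathbb R^h$ and $J$ is symmetric, then

$$\mathrm E(\theta^\dagger J\theta)^2=\frac{(\operatorname{tr}J)^2+2\operatorname{tr}J^2}{h(h+2)}.$$

Moreover, $|\theta^\dagger J\theta-\operatorname{tr}J/h|\le C(\|J\|_F\sqrt x+\|J\|x)/h$ with probability at least $1-2e^{-x}$ [17].

**(F3)** The variance of a function of independent variables is at most the sum of its expected conditional variances in each variable (the Efron–Stein inequality [18]).

Fix $y$. Consider an $n\times q$ matrix with independent columns $\xi_j\sim\mathcal N(0,I+a_jY)$, where (2) holds. Let $H$ be the projection onto its column space, and let $Q=I-H$, of rank $k=n-q$. Let $M$ be the compression of $Y$ to the range of $Q$. Define

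$$t=\frac{\operatorname{tr}M}k,\quad \bar t=\mathrm Et,\quad V=\|M-tI\|_F^2,\quad T=\sum_ja_j^2,\quad m_j(\tau)=\frac{\tau+a_j}{1+a_j\tau}.$$

**Lemma 2.** *If $2\le k\le n/6$, then*

$$\mathrm EV\le\frac{Ck^2}n,\qquad\operatorname{Var}t\le\frac C{k^2},\qquad\Big|k\bar t+\sum_jm_j(\bar t)\Big|\le C\Big(\sqrt n+\frac nk\Big).\tag{A.1}$$

*If also $k\ge C\sqrt n$, then*

$$\operatorname{Var}V\le\frac{Ck^2}n,\qquad\mathrm EV\ge\frac{k^2}n\Big(1+\frac T{8n}-\frac{17}4\bar t^2\Big)-\frac{Ck}{\sqrt n}.\tag{A.2}$$

*Proof.* **Removing a column.** Let $Q_j,M_j,t_j,V_j$ be the same objects with column $j$ removed, and put $\tilde M=M_j-t_jI$. Given the other columns, $v=Q_j\xi_j$ is Gaussian with covariance $I+a_jM_j$ on a space of dimension $k+1$. With $u=v/|v|$, we have $Q=Q_j-uu^\dagger$. Hence

$$k(t-t_j)=-u^\dagger\tilde Mu,\qquad V_j-V=2|\tilde Mu|^2-\Big(1-\frac1k\Big)(u^\dagger\tilde Mu)^2.$$

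Write $u$ as the normalization of $(I+a_jM_j)^{1/2}\theta$, with $\theta$ uniform on the sphere. Put

$$\phi_j=\theta^\dagger\tilde M\theta,\qquad\omega_j=\theta^\dagger\tilde M^2\theta,\qquad\tau_j=t_j+\phi_j\in[-1,1].$$

Then

$$u^\dagger\tilde Mu=\frac{(1+a_jt_j)\phi_j+a_j\omega_j}{1+a_j\tau_j},\qquad0\le V_j-V\le C\omega_j.\tag{A.3}$$

Let $\mathrm E_j$ denote expectation given the other columns. By (F2) and $\|\tilde M\|\le2$,

$$\mathrm E_j\omega_j=\frac{V_j}{k+1},\qquad\mathrm E_j(\omega_j-\phi_j^2)=\frac{V_j}{k+3},\qquad\mathrm E_j\omega_j^2\le\frac{3V_j^2}{k^2},$$

$$\mathrm E_j\phi_j^2+\operatorname{Var}_j\omega_j\le\frac{CV_j}{k^2}.\tag{A.4}$$

**Two exact identities.** The dual basis of the columns consists of the vectors $\xi_j^*=v/|v|^2$, and $H=\sum_j\xi_j\xi_j^{*\dagger}$. Therefore

$$-kt=\operatorname{tr}(YH)=\sum_j\xi_j^{*\dagger}Y\xi_j,\qquad k-\operatorname{tr}M^2=\operatorname{tr}(YQYH)=\sum_j\xi_j^{*\dagger}YQY\xi_j.$$

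Given $v$ and the other columns, $\xi_j$ has mean $(I+a_jY)(I+a_jM_j)^{-1}v$. Since $Y^2=I$, the vector $Q_jY\xi_j$ has conditional mean $m_j(M_j)v$. The conditional means of the two summands are thus

$$u^\dagger m_j(M_j)u=m_j(\tau_j),\qquad u^\dagger M_j(I-uu^\dagger)m_j(M_j)u=m_j'(\tau_j)(\omega_j-\phi_j^2).$$

To check the second equality, write $a=a_j$, $\tau=\tau_j$ and $s=\theta^\dagger M_j^2\theta$. Its left side is

$$\frac{(s+a\tau)(1+a\tau)-(\tau+as)(\tau+a)}{(1+a\tau)^2}=\frac{(1-a^2)(s-\tau^2)}{(1+a\tau)^2}.$$

We obtain

$$-k\bar t=\sum_j\mathrm E\,m_j(\tau_j),\qquad k-\mathrm E\operatorname{tr}M^2=\sum_j\mathrm E\big[m_j'(\tau_j)(\omega_j-\phi_j^2)\big].\tag{A.5}$$

**Proof of (A.1).** On $[-1,1]$ we have $\delta/4\le m_j'\le C$ and $|m_j''|\le C$. The second identity in (A.5) therefore gives $\sum_j\mathrm EV_j\le Ck^2$. Since $V\le V_j$, the bound on $\mathrm EV$ follows.

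By (A.3), $u^\dagger\tilde Mu$ is a $C$-Lipschitz function of $(\phi_j,\omega_j)$. So (F3) and (A.4) give $\operatorname{Var}(kt)\le C\sum_j\mathrm EV_j/k^2\le C$.

Finally, $|t-t_j|\le2/k$, so

$$\sum_j\|\tau_j-\bar t\|_{L^2}\le\sum_j\Big(\|\phi_j\|_{L^2}+\frac Ck\Big)\le C\Big(\sqrt n+\frac nk\Big).\tag{A.6}$$

The first identity in (A.5) now gives the last bound in (A.1).

**Proof of (A.2).** By (A.3) and (A.4), $\|V_j\|_{L^2}\le\|V\|_{L^2}+(C/k)\|V_j\|_{L^2}$. Thus $\|V_j\|_{L^2}\le2\|V\|_{L^2}$ for large $k$. By (F3),

$$\operatorname{Var}V\le\sum_j\mathrm E(V_j-V)^2\le\frac{Cn}{k^2}\,\mathrm EV^2.$$

For $k\ge C\sqrt n$ this implies $\mathrm EV^2\le2(\mathrm EV)^2$. Consequently $\operatorname{Var}V\le Ck^2/n$ and $\|\omega_j\|_{L^2}\le Ck/n$. Also $\mathrm E\omega_j\le\mathrm EV/k+C/n$.

In the second identity of (A.5), drop $-\phi_j^2$ and replace $m_j'(\tau_j)$ by $m_j'(\bar t)$. By (A.6), the replacement costs at most $Ck/\sqrt n$. As $\operatorname{tr}M^2=V+kt^2$, we find

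$$k(1-\bar t^2)\le\mathrm EV\Big(1+\frac1k\sum_jm_j'(\bar t)\Big)+\frac{Ck}{\sqrt n}.$$

Put $T'=\sum_jm_j(\bar t)^2$. The identity $(1-\tau^2)m_j'(\tau)=1-m_j(\tau)^2$ yields

$$\mathrm EV+\frac{Ck}{\sqrt n}\ge\frac{k^2(1-\bar t^2)^2}{n-T'}\ge\frac{k^2}n\Big(1+\frac{T'}n-4\bar t^2\Big).$$

It remains to note that $T'\ge\frac14\sum_j(a_j+\bar t)^2\ge T/8-n\bar t^2/4$. ∎

## Appendix B. Proof of Proposition 1 and of the upper bounds

Choose an orthonormal basis of the retained subspace that diagonalizes the compression of $A$. In this basis, $X_q$ has the same column space as a matrix of the kind considered in Appendix A. We may assume that $\gamma$ exceeds a large constant. Since $T\le n$, we have $k/\sqrt n\ge\gamma$, so Lemma 2 applies in full.

Let $G$ be an $n\times k$ matrix whose columns form a uniformly random orthonormal basis of the range of $Q$. Denote its rows by $g_i$, and represent $M$ as $G^\dagger YG$.

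The law of the data is invariant under rotations of $\mathbb R^n$ that act within each class. Hence, given $M$, the two class blocks of $G$ are distributed as

$$O_\pm\begin{pmatrix}\Omega_\pm^{1/2}\\0\end{pmatrix},\qquad\Omega_\pm=\frac{I\pm M}2,\tag{B.1}$$

with $O_\pm$ independent and Haar distributed on $SO(h)$. Write $\mathrm E_M$ for expectation given $M$.

Let $K_{il}=(g_i^\dagger g_l)^2$, which agrees with $K_0$ off the diagonal. For $i\ne l$, the mean $\mathrm E_MK_{il}=\alpha_{y_iy_l}$ depends only on the classes. It is at most $Ck/n^2$, because $\sum_lK_{il}=|g_i|^2$. Therefore

$$W=\frac S{n^2}yy^\dagger+N,\qquad N=P(K-\mathrm E_MK)P-PDP,$$

where $S=\sum_{i,l}y_iy_l\alpha_{y_iy_l}$ and $D$ is diagonal, with $D_{ii}=K_{ii}-\mathrm E_MK_{ii}+\alpha_{y_iy_i}$.

**Step 1: the signal.** We have $y^\dagger Ky=\|M\|_F^2$. By (F2) and $\operatorname{tr}\Omega_\pm=k(1\pm t)/2$,

$$S\ge\|M\|_F^2-\sum_i\mathrm E_M|g_i|^4\ge S_0:=V+kt^2-\frac{k^2}n(1+t^2)-\frac{8k}n.\tag{B.2}$$

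Since $k\le n/6$, Lemma 2 gives

$$\mathrm ES_0\ge\frac{k^2T}{8n^2}+k\bar t^2\Big(1-\frac{21k}{4n}\Big)-\frac{Ck}{\sqrt n}\ge\Big(\frac\gamma8-C\Big)\frac k{\sqrt n},$$

and $\operatorname{Var}S_0\le Ck^2/n$. By Chebyshev's inequality, $S\ge\gamma k/(16\sqrt n)$ with probability at least $1-C/\gamma^2$. From now on we condition on such an $M$.

Put $\Lambda=k/\sqrt n+\|M\|_F$. By (B.2), $\Lambda\le Ck/\sqrt n+\sqrt S$. It follows that

$$S\ge\gamma^2/16,\qquad1\le\Lambda\le CS/\gamma.\tag{B.3}$$

**Step 2: the noise.** Let $b\perp\mathbf 1$ satisfy $|b|_\infty\le4$ and $|b|^2\le4s$. Write $b=b^\circ+\beta y$, where $b^\circ$ sums to zero over each class. Then $|b^\circ|_\infty\le8$ and $|\beta|\le2\sqrt{s/n}$. With $\Phi=G^\dagger\operatorname{diag}(b^\circ)G$,

$$b^\dagger Kb=\|\Phi\|_F^2+2\beta\operatorname{tr}(\Phi M)+\beta^2\|M\|_F^2.$$

The matrix $\Phi$ is a $C$-Lipschitz function of $(O_+,O_-)$. It satisfies $\mathrm E_M\Phi=0$ and

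$$\mathrm E_M\|\Phi\|_F^2=\sum_i(b_i^\circ)^2(\mathrm E_MK_{ii}-\alpha_{y_iy_i})\le Csk^2/n^2.$$

Apply (F1) to $\|\Phi\|_F$ and to $\operatorname{tr}(\Phi M)$. With probability at least $1-4e^{-x}$,

$$|b^\dagger(K-\mathrm E_MK)b|\le\frac Cn\big(\Lambda\sqrt{sx}+x\big).\tag{B.4}$$

Next apply (F2) to $|g_i|^2$, whose square is $K_{ii}$, and to $(Ky)_i=g_i^\dagger Mg_i$. This gives $\mathrm E_M|D_{ii}|\le Ck^{3/2}/n^2\le C\Lambda/n$. It also gives, with probability at least $1-C/n$,

$$\max_i|D_{ii}|+|(K-\mathrm E_MK)y|_\infty\le\frac Cn\big(\Lambda\sqrt{\log n}+\log n\big).$$

Use (B.4) with $b=P(z\pm z')$, and polarize. Taking $s=n$ and a union bound over the $4^n$ pairs of sign vectors, we obtain

$$\mathrm E_M\|N\|_{\infty\to1}\le C\Lambda,\qquad\text{where }\|N\|_{\infty\to1}=\max_{z,z'\in\{\pm1\}^n}z^\dagger Nz'.\tag{B.5}$$

There are at most $(3n)^{2s}$ pairs $z,z'\in\{0,\pm1\}^n$ with at most $s$ nonzero entries each. Take $x=Cs\log n$ and put $\eta=C(\Lambda\sqrt{\log n}+\log n)/n$. With probability at least $1-C/n$, simultaneously for all $s$ and all such pairs,

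$$|z^\dagger Nz'|\le s\eta,\qquad|Ny|_\infty\le\eta.\tag{B.6}$$

**Step 3: the semidefinite program.** Grothendieck's inequality states that $|\operatorname{tr}(NZ)|\le2\|N\|_{\infty\to1}$ for every feasible $Z$ [14]. Comparing the solution $\hat Z$ with $yy^\dagger$ gives

$$\frac{\|\hat Z-yy^\dagger\|_F^2}{n^2}\le2\Big(1-\frac{y^\dagger\hat Zy}{n^2}\Big)\le\frac{8\|N\|_{\infty\to1}}S.$$

By the Davis–Kahan theorem, $\operatorname{err}(\hat y^{(0)})$ is at most a constant times the left side. Now (B.3) and (B.5) give $\mathrm E\operatorname{err}(\hat y^{(0)})\le C/\gamma$. Since $\Lambda\ge1$, solving the program to additive accuracy one is enough.

**Step 4: the iteration.** Let $\gamma\ge C\sqrt{\log n}$, so that $16\eta\le S/n$ by (B.3). Except with probability $C/\gamma$, the bounds (B.6) hold and, after a global change of sign, $\hat y^{(0)}$ has at most $n/4$ errors.

Suppose that the current iterate is $y-2e$, where $e\in\{0,\pm1\}^n$ has $s\le n/4$ nonzero entries. Then

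$$y_i\big(W(y-2e)\big)_i\ge8\eta-\eta-2y_i(Ne)_i.$$

An error at $i$ in the next round thus requires $y_i(Ne)_i>3\eta$. If $s=0$, there is none. If $s\ge1$ and there were $\lceil s/2\rceil$ such indices, summing over them would contradict (B.6). The number of errors is therefore more than halved in each round, and reaches zero. ∎

**Proof of Theorem 1(c).** The claims are trivial for bounded $n$. For large $n$, both choices of $k$ in Section 5.1 satisfy $k\le n/6$. Lemma 1 gives $\gamma\ge\delta^2k(\kappa-k)/n^{3/2}$, and Proposition 1 yields both claims. The first is trivial when $\kappa\le2k$. ∎

**Proof of Theorem 2(b,c).** For (b), apply Proposition 1 with $q=p$ and $T\ge\delta p$.

For (c), observe that

$$m_j(\bar t)-a_j=c_j\bar t,\qquad c_j=\frac{1-a_j^2}{1+a_j\bar t}\in[\delta,2].\tag{B.7}$$

With (A.1), this gives $|\bar t|\ge\delta/3$ for large $p$. Hence $|t|\ge\delta/4$ with probability at least $1-C/k^2$. By (B.1) and (F2), with probability at least $1-C/n$, all $i$ satisfy

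$$\Big|1-H_{ii}-\frac kn(1+y_it)\Big|\le\frac Cn\big(\sqrt{k\log n}+\log n\big).$$

For $k\ge C\log p$, the values $H_{ii}$ of the two classes lie in disjoint intervals. ∎

## Appendix C. Proof of the lower bounds in Theorem 1

**Lemma 3.** *Suppose that an observation has law $\mathbb P_y$ given $y$. Let $\mathbb P_0$ be any fixed law, and put $\mathcal K=\mathrm E\,\mathrm{KL}(\mathbb P_y\|\mathbb P_0)$. Every estimate satisfies*

$$\mathrm E\operatorname{err}(\hat y)\ge\frac12-\frac12\sqrt{\frac{8\mathcal K+3}n}.$$

*Proof.* If the observation is drawn from $\mathbb P_0$, then $\hat y$ is independent of $y$. Hoeffding's inequality for sampling without replacement [19] gives $\mathrm Ee^{\lambda\hat y^\dagger y}\le e^{n\lambda^2}$, and hence $\mathrm Ee^{(\hat y^\dagger y)^2/(8n)}\le\sqrt2$. The variational formula for relative entropy [18] shows that, under the true law, $\mathrm E(\hat y^\dagger y)^2\le8n(\mathcal K+\log\sqrt2)$. ∎

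**Masking.** The supremum over $B$ is at least the average over any random choice of $B$. Given blocks of channels $X_1$ and $Z_2$, such a choice can replace $Z_2$ by $Z_2+\rho X_1L$, where $L$ is an independent standard Gaussian matrix.

Let $\Pi$ project onto the column space of $X_1$. Conditionally on $(y,X_1,Z_2)$, the matrices

$$Z_2+\rho X_1L\qquad\text{and}\qquad(I-\Pi)Z_2+\rho X_1L$$

are Gaussian on the same affine space. Their means differ by a fixed amount, and their common covariance grows as $\rho^2$. Their total variation distance therefore tends to zero as $\rho\to\infty$. By dominated convergence, we may assume in a lower bound that only $X_1$ and $(I-\Pi)Z_2$ are observed. If $X_1$ has rank $n$, the second block is hidden completely.

**Part (a).** By Lemma 1, we can take as $X_1$ a block of $\nu\ge n$ channels that are standard Gaussian in both classes. Mask all the others, and apply Lemma 3 with $\mathcal K=0$.

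**Part (b).** Select $\kappa$ positive and $\kappa$ negative eigenvalues of $A$. Add further eigenvalues, of sign opposite to the current sum, until the sum has modulus at most one. At most $\kappa/\delta$ additions are needed.

We have then selected $r_+$ positive and $r_-$ negative eigenvalues, with $\kappa\le r_\pm\le2\kappa/\delta$. The hypothesis on $\kappa$ ensures that enough are available. Let $A'$ be the resulting diagonal matrix, of size $r=r_++r_-$, and let $Z'$ be the corresponding channels.

Apply Lemma 1 to the remaining eigenvalues. It provides a block $Z_0$ of

$$\nu'=p_0+\min(p_+-r_+,\,p_--r_-)$$

standard Gaussian channels, independent of $(y,Z')$. Here $\nu'<n$ and $\nu'+r\ge\nu+\min(r_+,r_-)\ge n$.

Rotate $Z'$ by a Haar matrix $O\in SO(r)$, and mask $Z'O$ by $Z_0$. Then mask all other channels by these two blocks, which together have rank $n$. Let the scale of the second mask tend to infinity first. The observation reduces to

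$$Z_0\qquad\text{and}\qquad\Gamma=G^\dagger Z'O,$$

where $G$ is an orthonormal basis of $\ker Z_0^\dagger$. This kernel is a uniformly random subspace of dimension $m=n-\nu'\le r$.

Put $M=G^\dagger YG$. Given $(y,Z_0,O)$, the matrix $\Gamma$ is centered Gaussian with covariance $I+M\otimes A_O$, where $A_O=O^\dagger A'O$. Let $\mathbb P_0$ keep the law of $Z_0$ and make $\Gamma$ an independent standard Gaussian matrix.

For symmetric $\Delta,\Delta'$ of norm less than one, the likelihood ratios of $\mathcal N(0,I+\Delta)$ and $\mathcal N(0,I+\Delta')$ with respect to $\mathcal N(0,I)$ have inner product $\det(I-\Delta\Delta')^{-1/2}$. Hence, given $(y,Z_0)$ and with $O'$ an independent copy of $O$,

$$1+\chi^2=\mathrm E_{O,O'}\exp\Big\{\sum_{l\ge1}\frac{\operatorname{tr}M^{2l}}{2l}\operatorname{tr}\big((A_OA_{O'})^l\big)\Big\}.$$

By (2), the terms with $l\ge2$ contribute at most $Cr\operatorname{tr}M^4$ to the exponent.

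The variable $\zeta=\operatorname{tr}(A_OA_{O'})$ has mean $(\operatorname{tr}A')^2/r\le1/r$. It has the law of $\operatorname{tr}(A'A_O)$, a $2\sqrt r$-Lipschitz function on $SO(r)$. So (F1) gives $\mathrm Ee^{\lambda(\zeta-\mathrm E\zeta)}\le e^{C\lambda^2}$. The conditional relative entropy is therefore at most

$$\log(1+\chi^2)\le\frac{\operatorname{tr}M^2}{2r}+C(\operatorname{tr}M^2)^2+Cr\operatorname{tr}M^4\le C\big(\|M\|^2+r^2\|M\|^4\big).$$

Choose $G$ uniformly among the bases of the kernel. For each unit vector $w$, the variable $w^\dagger Mw$ is then sub-Gaussian with variance proxy $C/n$, by concentration on the sphere. A $\frac14$-net of $9^m$ unit vectors gives $\mathrm E\|M\|^4\le Cm^2/n^2$.

Thus $\mathcal K\le C(\kappa/n+\kappa^4/n^2)$, and Lemma 3 completes the proof. ∎

## Appendix D. Proof of the lower bound in Theorem 2

For $k\le0$, the column space is almost surely $\mathbb R^n$, and Lemma 3 applies with $\mathcal K=0$.

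Now let $2\le k\le n/6$, with $p$ large, and use the notation of Appendix A with $q=p$. Let $\mathbb P_y$ be the law of the column space, and $\mathbb P_0$ the uniform law on $p$-dimensional subspaces. The main point is that the log-likelihood ratio is a convex function of $M$.

**The likelihood ratio.** Write the matrix of columns $\xi_j$ as $U\Gamma$, where $U$ is an orthonormal basis of the column space and $\Gamma$ is $p\times p$. By the linear Blaschke–Petkantschin formula [20], Lebesgue measure becomes a constant times $|\det\Gamma|^k\,d\Gamma\,d\mathbb P_0$. Since $(I+a_jY)^{-1}=(I-a_jY)/(1-a_j^2)$,

$$\frac{d\mathbb P_y}{d\mathbb P_0}\propto\int\exp\Big\{-\frac12\sum_j\frac{\Gamma_j^\dagger(I-a_j\Xi)\Gamma_j}{1-a_j^2}\Big\}|\det\Gamma|^k\,d\Gamma,\qquad\Xi=U^\dagger YU,\tag{D.1}$$

where $\Gamma_j$ is column $j$ of $\Gamma$.

The integral is invariant under orthogonal conjugation of $\Xi$. By the CS decomposition, $\Xi$ is conjugate to $\operatorname{diag}(-M,I_{h-k},-I_{h-k})$. The likelihood ratio is therefore $e^{\psi(M)}$, where $\psi$ is the logarithm of a Laplace transform. In particular, $\psi$ is convex, invariant under conjugation, and smooth on $\|M\|\le1$.

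**A gradient bound.** Take $M$, and hence $\Xi$, diagonal. Let $\langle\cdot\rangle$ denote the average under the normalized integrand of (D.1). Rescaling row $i$ of $\Gamma$, and differentiating with respect to the scale, gives

$$\sum_j\frac{(1-a_j\Xi_{ii})\langle\Gamma_{ij}^2\rangle}{1-a_j^2}=p+k=n.$$

On the other hand, the derivative of the logarithm of (D.1) with respect to $\Xi_{ii}$ is $\frac12\sum_ja_j\langle\Gamma_{ij}^2\rangle/(1-a_j^2)$. As $1-a_j\Xi_{ii}\ge\delta$, its modulus is at most $n/(2\delta)$. Consequently

$$|\operatorname{tr}(M^3\nabla\psi(M))|\le\frac n{2\delta}\operatorname{tr}M^2.\tag{D.2}$$

**The relative entropy.** Under $\mathbb P_0$, with a uniformly random basis of the null space, $(I+M)/2$ has the matrix beta distribution [21]. The density of $M$ on $\|M\|<1$ is

$$f_0(M)\propto\det(I-M^2)^{(h-k-1)/2},$$

and its mean is zero. Two applications of Jensen's inequality give

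$$\psi(0)\le\mathrm E_0\psi(M)\le\log\mathrm E_0e^{\psi(M)}=0.$$

By convexity, $\psi(M)\le\operatorname{tr}(M\nabla\psi(M))$.

Split $M=F+M^3$, where $F=M-M^3$. If $\mu_i$ are the eigenvalues of $M$, the divergence of $F$ on the space of symmetric matrices is

$$\operatorname{div}F=\sum_{i\le l}(1-\mu_i^2-\mu_i\mu_l-\mu_l^2)\ge-k(k+1).$$

Also, $\operatorname{tr}(F\nabla\log f_0)=-(h-k-1)\operatorname{tr}M^2$. Under $\mathbb P_y$ the density of $M$ is $e^\psi f_0$, which vanishes on the boundary. Integration by parts therefore gives

$$\mathrm E\operatorname{tr}(F\nabla\psi)\le k(k+1)+h\,\mathrm E\operatorname{tr}M^2.$$

Adding (D.2), we obtain

$$\mathrm{KL}(\mathbb P_y\|\mathbb P_0)=\mathrm E\psi(M)\le k(k+1)+Cn\,\mathrm E\operatorname{tr}M^2.$$

If $\operatorname{tr}A=0$, then (A.1) and (B.7) imply $|\bar t|\le C(n^{-1/2}+k^{-1})$. Hence $\mathrm E\operatorname{tr}M^2\le C(k^2/n+1/k)$, and

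$$\mathcal K\le C(k^2+n/k).\tag{D.3}$$

For $k\ge p^{1/3}$, this is at most $Ck^2$.

For $1\le k<p^{1/3}$, append equally many samples from both classes until $k$ is of order $p^{1/3}$. Deleting those rows recovers the original column space and maps the uniform law to the uniform law. The data-processing inequality and (D.3) then give $\mathcal K\le Cp^{2/3}$.

In all cases $\mathcal K\le C(k^2+p^{2/3})$, and Lemma 3 proves Theorem 2(a). ∎
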